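# How Many Moments Does the Adaptive τ-Lasso Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive τ-Lasso is designed for data with high-leverage points, yet its oracle property has been proved only for predictors with finite variance. We determine how heavy the tails of the predictors may be. Estimation needs no moments: for every identifiable design, the τ-estimator is root-$n$ consistent and has an explicit, possibly degenerate, normal limit. Variable selection does need moments. With weight exponent $\gamma$, the adaptive τ-Lasso can be tuned to have the oracle property for all designs with a finite $\alpha$-th moment if and only if $\alpha>2/(1+\gamma)$. For $\gamma=1$, a finite mean is therefore not enough. If the weights are updated $K$ times, the exact threshold is $2/(1+\gamma+\dots+\gamma^K)$, so no fixed number of updates serves all designs. For $\gamma\ge1$, however, the number of updates that any given design requires is bounded in probability. Letting it diverge arbitrarily slowly gives the oracle property with no moment assumption on either the errors or the predictors.

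## I. Introduction

A good leverage point is an observation that obeys the regression model but has extreme predictor values. Such points carry much information, and estimators with a bounded loss can use them while rejecting bad leverage points. They also make the gradient of the loss large. Since an $\ell_1$ penalty removes a variable only when it outweighs that gradient, good leverage points on irrelevant predictors cause false selections.

Adaptive weights [3] have been proposed as the cure. Kepplinger [5] argues that high leverage makes the pilot coefficient small, and hence its weight large. Mozafari-Majd and Koivunen [1] introduced the adaptive τ-Lasso and report the same benefit in simulations. The asymptotic theory of both papers rests on finite second moments of the predictors. Under that assumption the largest leverage in the sample tends to zero, so the phenomenon disappears in the limit.

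Leverage persists in the limit when the predictors have sufficiently heavy tails. We therefore ask how many moments of the predictors the adaptive τ-Lasso needs. As in [1], the dimension is fixed, the estimators are global minimizers, and the pilot has a regularization parameter of order at most $n^{-1/2}$. The contributions are the following.

- Root-$n$ consistency and the limit law of the τ-estimator are obtained without any moment or tail condition on the design.
- For each $\alpha\in(0,2)$ and each number $K$ of weight updates, we characterize the tuning sequences that give the oracle property for all designs with a finite $\alpha$-th moment. Such sequences exist exactly when
$$\alpha>\alpha_K:=\frac{2}{1+\gamma+\dots+\gamma^K}.\tag{1}$$
- Below the threshold, a Gaussian design with an arbitrarily small fraction of Pareto leverage points defeats every regularization parameter of order at most $n^{-1/2}$.
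- With a diverging number of updates, the oracle property can be attained for every design if and only if $\gamma\ge1$.

### A. Related work

- The limit theory for τ-estimators [2], adaptive MM-Lasso [4], adaptive PENSE [5] and adaptive τ-Lasso [1] uses finite second moments of the predictors. Consistency of bounded-loss estimators is known without them; see [2], [6]. We know of no earlier rate or limit law for these estimators that covers arbitrary designs.
- M-estimation with infinite-variance regressors is studied in [8], [9] under regular variation. Those papers find nonnormal limits at faster rates and do not consider selection.
- The closest precedent for our negative results is due to Lee, Shi and Gao [7]. They show that the least-squares adaptive Lasso can retain irrelevant cointegrated time series, because the pilot converges slowly compared with the size of the columns. A second round repairs this in their model. Our counterexamples use the same mechanism, nested over $K+1$ scales in i.i.d. data.
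- Repeated reweighting is an established procedure [10]–[12]. In regular fixed-dimensional models one step already attains the oracle property [3], [13]. We show that each further step strictly enlarges the range of admissible moments.

### B. Organization

Sections II–IV give the notation, the model and the estimators. Section V contains the limit theory and the moment threshold. Section VI treats designs below the threshold, and Section VII concludes. All proofs are in the Supplemental Material that follows the references.

## II. Notation

The true coefficient vector is $\beta_0\in\mathbb R^p\setminus\{0\}$, with support $\mathcal A$. For $\beta\in\mathbb R^p$ we write $\Delta=\beta-\beta_0$ and $r_i(\beta)=y_i-x_i^T\beta$. The design matrix is $X$, and $X_j$ is its $j$-th column. The Euclidean norm is $\|\cdot\|$, and $V^+$ is the Moore–Penrose inverse of $V$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. "With probability tending to one" is abbreviated w.h.p. Estimation error is measured by
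$$D(\Delta)=\mathbb E\min\{1,(x^T\Delta)^2\},$$
which is finite for every design.

## III. Data Model

The observations are i.i.d. copies of $(y,x)$, where $y=x^T\beta_0+u$ and $u$ is independent of $x$. Their law does not depend on $n$.

*Assumption 1:* The error $u$ has an even density that is nonincreasing in $|u|$, and strictly decreasing in $|u|$ near zero.

*Assumption 2:* $\mathbb P(x^Tb=0)<1$ for every $b\ne0$.

Assumption 2 says only that $\beta_0$ is identifiable. A property holds *on $\mathcal G_\alpha$* if it holds for every $p$, every $\beta_0$, and every design that satisfies Assumption 2 and $\mathbb E\|x\|^\alpha<\infty$. The error law is arbitrary but fixed.

## IV. The Adaptive τ-Lasso and Its Iterates

### A. Definition

*Assumption 3:* For $l=0,1$, the function $\rho_l$ is even and twice continuously differentiable, with derivative $\psi_l$. It vanishes at zero, increases strictly on $[0,c_l]$ and equals one on $[c_l,\infty)$. Moreover, $2\rho_1(t)\ge t\psi_1(t)$ for all $t$.

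Tukey's bisquare functions qualify. Assumptions 1–3 hold throughout. For a fixed $\delta\in(0,1)$, the M-scale and the τ-scale are
$$s_n(\beta)=\inf\Big\{s>0:\sum_i\rho_0\Big(\frac{r_i(\beta)}s\Big)\le n\delta\Big\},\qquad \tau_n^2(\beta)=\frac{s_n^2(\beta)}n\sum_i\rho_1\Big(\frac{r_i(\beta)}{s_n(\beta)}\Big).$$
The τ-estimator $\hat\beta_{\rm T}$ minimizes $\tau_n^2$. Fix $\gamma>0$ and deterministic sequences $\lambda_n>0$ and $\underline\lambda_n\ge0$, and let
$$\hat\beta^{(0)}\in\arg\min_\beta\big\{\tau_n^2(\beta)+\underline\lambda_n\|\beta\|_1\big\},\qquad 
\hat\beta^{(k)}\in\arg\min_\beta\Big\{\tau_n^2(\beta)+\lambda_n\sum_j\frac{|\beta_j|}{|\hat\beta^{(k-1)}_j|^\gamma}\Big\}.$$
A coordinate that is zero at one step is held at zero afterwards. Thus $\hat\beta^{(0)}$ is the τ-Lasso and $\hat\beta^{(1)}$ is the adaptive τ-Lasso. The minimizers exist w.h.p. (Section S.I), and any measurable choice is allowed. As in Theorems 3 and 4 of [1], we always assume
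$$\underline\lambda_n=O(n^{-1/2}).$$

### B. The oracle property without second moments

Let $s_0$ solve $\mathbb E\rho_0(u/s_0)=\delta$. With $\tilde u=u/s_0$, put
$$W=\frac{\mathbb E[2\rho_1(\tilde u)-\tilde u\psi_1(\tilde u)]}{\mathbb E[\tilde u\psi_0(\tilde u)]},\qquad \varphi(t)=s_0\big[W\psi_0(t/s_0)+\psi_1(t/s_0)\big].$$
Set $\mu=\mathbb E\varphi'(u)$ and $\nu=\mathbb E\varphi^2(u)/\mu^2$. Section S.I shows that $\mu>0$. The number $\nu$ is the usual variance factor of the τ-estimator.

The vectors $b$ with $\mathbb E(x^Tb)^2<\infty$ form a linear subspace. Let $\Pi$ be the orthogonal projection onto it, and let
$$V=\mathbb E[(\Pi x)(\Pi x)^T].$$
Define $V_{\mathcal A}$ in the same way from the relevant predictors $x_{\mathcal A}$.

An estimator $\hat\beta$ is *selection consistent* if its support equals $\mathcal A$ w.h.p. It has the *oracle property* if, in addition,
$$\sqrt n(\hat\beta-\beta_0)_{\mathcal A}\xrightarrow{d}\mathcal N(0,\nu V_{\mathcal A}^+).$$
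When $x_{\mathcal A}$ has finite second moments, this is the limit in [1]. In general it is the limit for the τ-estimator fitted to the true support, by Theorem 1 below.

## V. Consistency and Oracle Properties

Define $R_0=\sqrt n$ and $R_k=n\lambda_nR_{k-1}^\gamma$. Explicitly,
$$R_K=(\sqrt n\lambda_n)^{1+\gamma+\dots+\gamma^{K-1}}\,n^{1/\alpha_K}.\tag{2}$$

**Proposition 1.** *If $\lambda_n=O(n^{-1/2})$, then for every design*
$$\sup_{k\ge0}D(\hat\beta^{(k)}-\beta_0)=O_P(1/n),\qquad \sup_{k\ge0}\|\hat\beta^{(k)}-\beta_0\|=O_P(n^{-1/2}).$$
*Moreover, $\hat\beta^{(k)}_j=O_P(1/R_k)$ for each fixed $k$ and each $j\notin\mathcal A$.*

*Proof:* Section S.II.

**Theorem 1.** *The following hold for every design.*

*(a) $\sqrt n(\hat\beta_{\rm T}-\beta_0)\xrightarrow{d}\mathcal N(0,\nu V^+)$.*

*(b) Let $\sqrt n\lambda_n\to0$, and let $K_n\ge1$ be any sequence of integers. If $\hat\beta^{(K_n)}$ is selection consistent, then it has the oracle property. It then differs by $o_P(n^{-1/2})$ from the τ-estimator fitted to the true support.*

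*Proof:* Section S.IV.

*Remark 1:* The limit is degenerate on the kernel of $\Pi$ because estimation there is faster than root-$n$. Proposition 1 quantifies the gain. If $\mathbb P(|x^Tb|\ge t)\ge ct^{-a}$ for all unit vectors $b$ and all $t\ge1$, then $D(\Delta)\ge c\|\Delta\|^a$ near zero. The error is then $O_P(n^{-1/a})$.

By Theorem 1, moments can matter only through selection. The next result gives the exact condition.

**Theorem 2.** *Let $0<\alpha<2$, let $K\ge1$ be fixed, and let $\lambda_n=O(n^{-1/2})$. Then $\hat\beta^{(K)}$ is selection consistent on $\mathcal G_\alpha$ if and only if*
$$\liminf_{n\to\infty}R_K\,n^{-1/\alpha}>0.\tag{3}$$

*Proof:* Section S.VI.

**Theorem 3 (moment threshold).** *Let $0<\alpha<2$, let $K\ge1$ be fixed, and let $\lambda_n>0$ be arbitrary. Then $\hat\beta^{(K)}$ has the oracle property on $\mathcal G_\alpha$ if and only if $\sqrt n\lambda_n\to0$ and (3) holds. Such a sequence $\lambda_n$ exists if and only if $\alpha>\alpha_K$, and in that case $\lambda_n=1/(\sqrt n\log n)$ works.*

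*Proof:* Section S.VII.

*Remark 2:* The proof of sufficiency uses only $\|X_j\|=o_P(R_K)$ for $j\notin\mathcal A$. The relevant predictors need no moments. For $K=1$ and finite variances, selection thus requires only $\lambda_nn^{(1+\gamma)/2}\to\infty$, as in [3], [4]. The condition $\lambda_nn^{\gamma/2}\to\infty$ in [1] is compatible with $\sqrt n\lambda_n\to0$ only when $\gamma>1$.

## VI. Robustness to Good Leverage Points

The counterexample behind Theorem 2 depends on the tuning sequence, which allows it to cover the boundary case. Strictly below the threshold, one simple design suffices.

**Theorem 4.** *Let $K\ge1$, $0<\alpha<\alpha_K$ and $0<\varepsilon<1$. There is a model with $p=K+2$ and $\mathbb E\|x\|^\alpha<\infty$ with the following properties.*

- *With probability $1-\varepsilon$, the vector $x$ is standard Gaussian. Otherwise it is a Pareto multiple of one of $K$ fixed vectors.*
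- *For every $\lambda_n=O(n^{-1/2})$, we have $\liminf_n\mathbb P(\hat\beta^{(K)}_{\mathcal A^c}\ne0)>0$. If also $\sqrt n\,\underline\lambda_n\to0$, this probability tends to one.*

*Proof:* Section S.VIII.

*Remark 3:* For $K=1$, take $\beta_0=(1,0,0)$ and leverage points $x=(0,Z,Z)$, where $Z$ has Pareto index $a<2/(1+\gamma)$. These points determine $\beta_2+\beta_3$ accurately but say nothing about $\beta_2-\beta_3$. The pilot coefficients therefore remain of order $n^{-1/2}$. The resulting penalty on $n\tau_n^2$ has slope at most of order $n^{(1+\gamma)/2}$, while the gradient has the larger order $n^{1/a}$. So high leverage need not produce a large weight when two predictors share it.

**Theorem 5 (diverging number of updates).** *Let $K_n\to\infty$.*

*(a) Let $\gamma\ge1$, $n\lambda_n\to\infty$ and $\sqrt n\lambda_n\to0$. For every design, the first $k$ at which $\hat\beta^{(k)}$ has support $\mathcal A$ is $O_P(1)$, and $\hat\beta^{(K_n)}$ has the oracle property.*

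*(b) Let $\gamma<1$ and $0<\alpha<2$. Some sequence $\lambda_n$ gives $\hat\beta^{(K_n)}$ the oracle property on $\mathcal G_\alpha$ if and only if $\alpha>2(1-\gamma)$.*

*Proof:* Section S.IX.

The table lists the exact requirements for three common exponents.

| | $K=1$ | $K=2$ | $K_n\to\infty$ |
|---|---|---|---|
| $\gamma=1/2$ | $\alpha>4/3$ | $\alpha>8/7$ | $\alpha>1$ |
| $\gamma=1$ | $\alpha>1$ | $\alpha>2/3$ | none |
| $\gamma=2$ | $\alpha>2/3$ | $\alpha>2/7$ | none |

*Remark 4:* The falsely selected coefficients are small. By Proposition 1, an additional hard threshold at $n^{-1/4}$ would also remove them. The negative results concern the zeros that the estimator itself produces.

*Remark 5:* The simulations in [1] use an S-Ridge pilot, which minimizes $s_n^2+\underline\lambda_n\|\beta\|^2$. All our results hold for this pilot too, provided that $2\rho_0(t)\ge t\psi_0(t)$. The probability in Theorem 4 then always tends to one. See Section S.X.

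## VII. Conclusion

The adaptive τ-Lasso estimates at the root-$n$ rate under every identifiable design, but its oracle property is guaranteed only with more than $2/(1+\gamma)$ moments. Each weight update lowers this requirement by a known amount. For $\gamma\ge1$, continued updating removes it. Growing dimension, more heavily penalized pilots and limit laws at the faster rates of Remark 1 are not treated here.

---

# Supplemental Material

Write
$$L_n(\beta)=n\tau_n^2(\beta)-n\tau_n^2(\beta_0),\qquad B(r)=\{\Delta:D(\Delta)\le r^2\},\qquad I=[s_0/2,2s_0].$$
Let $B_n=B(M/\sqrt n)$, where $M$ is an arbitrary constant. A bound in probability that holds uniformly on $B_n$ for every $M$ applies to all estimators with $nD(\hat\beta-\beta_0)=O_P(1)$.

## S.I. Growth of the τ-Scale

The first lemma replaces the second-moment matrix. Its proof is the classical construction of an Auerbach basis.

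**Lemma S1.** *There is $d_0>0$ such that $D(\Delta)\ge d_0\min(1,\|\Delta\|^2)$. For $0<r^2<d_0$, there is a linear image $z\in\mathbb R^p$ of $x$ such that:*

- *$\mathbb E\min(1,\|z\|^2)\le pr^2$;*
- *for each $\Delta\in B(r)$ there is $t\in[-1,1]^p$ with $x^T\Delta=z^Tt$ for all $x$.*

*Consequently,*
$$\sup_{\Delta\in B_n}\sum_i\min\{1,(x_i^T\Delta)^2\}\le p\sum_i\min(1,\|z_i\|^2)=O_P(1).\tag{S1}$$

*Proof.* The function $D$ is continuous, and it is positive on the unit sphere. Let $d_0$ be its minimum there. The first claim follows from $\min(1,a^2b^2)\ge\min(1,a^2)\min(1,b^2)$.

For $r^2<d_0$, the set $B(r)$ is thus compact with nonempty interior. Choose $v_1,\dots,v_p\in B(r)$ that maximize $|\det(v_1,\dots,v_p)|$. By Cramer's rule, each $\Delta\in B(r)$ equals $\sum_lt_lv_l$ with $|t_l|\le1$. Put $z=(x^Tv_l)_{l\le p}$. Then $\mathbb E\min(1,\|z\|^2)\le\sum_lD(v_l)\le pr^2$. The Cauchy–Schwarz and Markov inequalities give (S1). ∎

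We use two standard facts from [14].

- A fixed bounded monotone function, composed with the members of a finite-dimensional vector space of functions, gives a class with $L_2(Q)$ covering numbers at most $(C/\epsilon)^C$, uniformly over probability measures $Q$ (Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7).
- Suppose that a pointwise measurable class with envelope $F$ has $L_2(Q)$ covering numbers at most $(C/\epsilon)^C$ at radius $\epsilon\|F\|_{Q,2}$, for all $Q$ and $0<\epsilon<1$. Then the expected supremum of its absolute centered sums over $n$ i.i.d. observations is at most $C'(n\mathbb EF^2)^{1/2}$, where $C'$ depends only on $C$ (Theorem 2.14.1).

**Lemma S2.** *There are $\kappa>0$ and $0\le\xi_n=O_P(1)$ such that, w.h.p.,*
$$L_n(\beta)\ge\kappa nD(\Delta)-\xi_n\quad\text{for all }\beta\in\mathbb R^p.\tag{S2}$$

*Proof.* We bound the population loss, then the empirical loss at a fixed scale, and finally the τ-scale.

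*Step 1.* The density of $u$ is a mixture of uniform densities on intervals $[-a,a]$. By strict monotonicity, the mixing law charges every open interval of sufficiently small positive $a$. Under the uniform density, $\psi_l'(u/s)$ has mean $s\psi_l(a/s)/a\ge0$. Also, $\psi_l$ is positive on some intervals arbitrarily close to zero. Hence $\mathbb E\psi_l'(u/s)>0$. Since $W\ge0$, this shows that $\mu>0$.

Let $g_l(t,s)=\mathbb E[\rho_l((u-t)/s)-\rho_l(u/s)]$. This function is even in $t$. It is nondecreasing in $|t|$, because each $\mathbb P(|u-t|>a)$ is. Its second $t$-derivative is jointly continuous and positive at $t=0$. Therefore
$$g_l(t,s)\ge c\min(1,t^2),\qquad t\in\mathbb R,\ s\in I.$$

*Step 2.* Put $q_{\Delta,s}(u,x)=\rho_l((u-x^T\Delta)/s)-\rho_l(u/s)$ and $U_l(\Delta,s)=\sum_iq_{\Delta,s}(u_i,x_i)$. We claim that for all $r>0$,
$$\mathbb E\sup_{B(r)\times I}|U_l-\mathbb EU_l|\le C\sqrt n\,r.\tag{S3}$$
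Since $\rho_l$ is a sum of two bounded monotone functions, the whole class has covering numbers at most $(C/\epsilon)^C$. A constant envelope proves the claim when $r^2\ge d_0$.

For $r^2<d_0$, use Lemma S1 and the envelope $F=C\min(1,\|z\|)$, which has $\mathbb EF^2\le Cr^2$. On $\{\|z\|\le1\}$, the functions are $C\|z\|$-Lipschitz in the parameter $(t,s)\in[-1,1]^p\times I$. On $\{\|z\|>1\}$, the envelope is constant, and the preceding covering bound applies to $Q$ conditioned on this set. Combining the two covers gives at most $(C/\epsilon)^C$ balls of radius $\epsilon\|F\|_{Q,2}$, with $C$ independent of $r$. This proves (S3).

Let $Y_j$ be the supremum in (S3) for $r=2^j/\sqrt n$, and let $\Xi=\sum_{j\ge0}2^{-3j/2}Y_j$. Then $\mathbb E\Xi\le C$. Taking the least $j$ with $\Delta\in B(2^j/\sqrt n)$ gives
$$|U_l-\mathbb EU_l|\le\Xi\,(1+4nD(\Delta))^{3/4}.$$
By Step 1 and Young's inequality, there is $0\le\xi_n'=O_P(1)$ such that
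$$U_l(\Delta,s)\ge cnD(\Delta)-\xi_n'\qquad(\Delta\in\mathbb R^p,\ s\in I,\ l=0,1).\tag{S4}$$

*Step 3.* By the uniform law of large numbers, $\hat s:=s_n(\beta_0)\to s_0$ in probability. Also, w.h.p., the derivative of $s\mapsto\sum_i\rho_0(u_i/s)$ is at most $-c'n$ on $I$. Put $s_-=\hat s-(\xi_n'+1)/(c'n)$, which lies in $I$ w.h.p. By (S4),
$$\sum_i\rho_0(r_i(\beta)/s_-)\ge n\delta+1\quad\text{for all }\beta.\tag{S5}$$
Hence $s_n(\beta)\ge s_-$ for all $\beta$.

By Assumption 3, $s\mapsto s^2\rho_1(r/s)$ is nondecreasing. Its derivative on $I$ is bounded uniformly in $r$. Therefore
$$n\tau_n^2(\beta)\ge s_-^2\sum_i\rho_1(r_i(\beta)/s_-)\ge n\tau_n^2(\beta_0)-Cn(\hat s-s_-)+s_-^2U_1(\Delta,s_-).$$
Now (S4) gives (S2). ∎

On the event (S5), the equation $\sum_i\rho_0(r_i/s)=n\delta$ has a unique root. Indeed, between two roots every summand would be constantly zero or one, and the sum would also equal $n\delta$ at $s_-$. Thus $s_n$ and $\tau_n$ are continuous. The penalized minimizers then exist by coercivity, and the unpenalized one exists w.h.p. by (S2).

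## S.II. Proof of Proposition 1

Let $b=\min_{j\in\mathcal A}|\beta_{0,j}|$ and $\bar w=\max\{1,(2/b)^\gamma\}$. Consider a step with regularization parameter $\lambda\in\{\underline\lambda_n,\lambda_n\}$ whose weights satisfy $w_j\le\bar w$ on $\mathcal A$. Compare its minimizer $\beta$ with $\beta_0$. Lemmas S1 and S2 give
$$\kappa nD(\Delta)+n\lambda\sum_{j\notin\mathcal A}w_j|\beta_j|\le\xi_n+n\lambda\bar w\sum_{j\in\mathcal A}\min(|\Delta_j|,|\beta_{0,j}|)\le\xi_n+Cn\lambda\sqrt{D(\Delta)}.$$
Since $n\lambda^2=O(1)$, it follows that
$$nD(\Delta)+n\lambda\sum_{j\notin\mathcal A}w_j|\beta_j|\le\zeta_n:=C(1+\xi_n).\tag{S6}$$
The variable $\zeta_n$ is the same at every step. W.h.p., $\zeta_n/n<d_0\min(1,b^2/4)$. On this event (S6) implies $\|\Delta\|\le b/2$, so the next weights are again at most $\bar w$ on $\mathcal A$.

The pilot has unit weights. By induction, (S6) holds w.h.p. at all steps simultaneously, which proves the first two claims. It also gives
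$$|\hat\beta^{(k)}_j|\le\frac{\zeta_n}{n\lambda_n}|\hat\beta^{(k-1)}_j|^\gamma\qquad(j\notin\mathcal A,\ k\ge1).\tag{S7}$$
The last claim follows by induction on $k$. ∎

In particular, w.h.p. no iterate omits a relevant predictor.

## S.III. The Gradient of the τ-Scale

For $\eta=(s,w)$, let $\varphi_\eta(t)=s[w\psi_0(t/s)+\psi_1(t/s)]$. Thus $\varphi=\varphi_{\eta_0}$ with $\eta_0=(s_0,W)$. Define $W_n(\beta)$ like $W$, with expectations replaced by averages over the standardized residuals $r_i(\beta)/s_n(\beta)$. Put
$$\eta_n(\beta)=(s_n(\beta),W_n(\beta)),\qquad \Phi(\beta;a)=\sum_i\varphi_{\eta_n(\beta)}(r_i(\beta))\,a_i\quad(a\in\mathbb R^n).$$

**Lemma S3.** *Uniformly for $\Delta\in B_n$, we have $\eta_n(\beta)\to\eta_0$ in probability. W.h.p., $L_n$ is differentiable at all these points, and $-v^T\nabla L_n(\beta)=\Phi(\beta;Xv)$. If $a$ is a function of $X$, then uniformly on $B_n$,*
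$$\Big|\Phi(\beta;a)-\sum_i\varphi(u_i)a_i\Big|\le o_P(1)\|a\|+C\sum_i|a_i|\min(1,|x_i^T\Delta|),\tag{S8}$$
$$|\Phi(\beta;a)|\le O_P(1)\|a\|.\tag{S9}$$

*Proof.* The functions $\rho_l(t)$ and $t\psi_l(t)$ are bounded and Lipschitz. By (S1), replacing $u_i/s$ by $r_i/s$ changes their averages by $o_P(1)$, uniformly on $B_n\times I$. The uniform law of large numbers then gives $\eta_n\to\eta_0$. It also shows that the denominator of $W_n$ is bounded away from zero w.h.p.

With $\tilde r_i=r_i/s_n$, the implicit function theorem yields
$$\nabla s_n=-\frac{\sum_i\psi_0(\tilde r_i)x_i}{\sum_i\psi_0(\tilde r_i)\tilde r_i}.$$
The chain rule gives the stated gradient.

Now condition on $X$, and let $T_l(s)=\sum_is\psi_l(u_i/s)a_i$. In both $T_l(s)$ and $T_l'(s)$, the factor multiplying $a_i$ is a bounded odd function of $u_i$. Both sums therefore have second moment at most $C\|a\|^2$ for $s\in I$. Integrating $T_l'$ gives
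$$\mathbb E\Big[\sup_{|s-s_0|\le\epsilon}|T_l(s)-T_l(s_0)|\ \Big|\ X\Big]\le C\epsilon\|a\|.$$
Since $\varphi_\eta$ is affine in $w$ and $\eta_n\to\eta_0$, we obtain
$$\sup_{B_n}\Big|\sum_i[\varphi_{\eta_n(\beta)}(u_i)-\varphi(u_i)]a_i\Big|=o_P(1)\|a\|.\tag{S10}$$
Near $\eta_0$, the functions $\varphi_\eta$ are uniformly bounded and Lipschitz. This proves (S8). Finally, $\sum_i\varphi(u_i)a_i=O_P(1)\|a\|$, so (S9) follows from (S8), Cauchy–Schwarz and (S1). ∎

**Lemma S4.** *We have $\sup_{B_n}\sqrt n\|\Delta-\Pi\Delta\|\to0$. Uniformly on $B_n$,*
$$-n^{-1/2}\,\Pi\nabla L_n(\beta)=n^{-1/2}\sum_i\varphi(u_i)\Pi x_i-\mu V\sqrt n\,\Delta+o_P(1).\tag{S11}$$

*Proof.* We first show that the component $e=\Delta-\Pi\Delta$ is small, then remove it from the residuals, and then expand in the remaining component.

*Step 1.* The sets $\sqrt nB_n$ are uniformly bounded for large $n$. Suppose that $\Delta_n\in B_n$ and $\sqrt n\Delta_n\to h$ along a subsequence. By Fatou's lemma,
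$$\mathbb E(x^Th)^2\le\liminf\mathbb E\min\{n,(x^T\sqrt n\Delta_n)^2\}\le M^2.$$
So $\Pi h=h$, which proves the first claim.

*Step 2.* Fix $v=\Pi v$ and put $a_i=x_i^Tv/\sqrt n$. By (S1) and $\mathbb E\|\Pi x\|^2<\infty$, we have $\sum_i\min\{1,(x_i^Te)^2\}=O_P(1)$ uniformly on $B_n$. Splitting the rows at $\|x_i\|=T$ gives
$$\sum_i|a_i|\min(1,|x_i^Te|)\le T^2\|v\|\sqrt n\|e\|+O_P(1)\Big(\sum_ia_i^2\mathbf 1\{\|x_i\|>T\}\Big)^{1/2}.$$
The last sum has mean $\mathbb E[(x^Tv)^2\mathbf 1\{\|x\|>T\}]$. Let $n\to\infty$ and then $T\to\infty$. It follows that replacing $r_i$ by $u_i-x_i^T\Pi\Delta$, with $\eta_n(\beta)$ unchanged, alters $\Phi(\beta;a)$ by $o_P(1)$.

*Step 3.* Since $\Pi x$ has a finite second moment, $\max_i|x_i^T\Pi\Delta|=o_P(1)$ and $\sum_i|a_i||x_i^T\Pi\Delta|=O_P(1)$, uniformly on $B_n$. The function $\varphi_\eta'(t)$ is uniformly continuous in $(\eta,t)$ for $\eta$ near $\eta_0$. The mean value theorem and (S10) give
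$$\Phi(\beta;a)=\sum_i\varphi(u_i)a_i-\sum_i\varphi'(u_i)a_i\,x_i^T\Pi\Delta+o_P(1).$$
By the law of large numbers, the second sum is $\mu v^TV\sqrt n\Delta+o_P(1)$. Letting $v$ run through a basis of the range of $\Pi$ proves (S11). ∎

## S.IV. Proof of Theorem 1

Since $L_n(\hat\beta_{\rm T})\le0$, Lemma S2 gives $nD(\hat\beta_{\rm T}-\beta_0)=O_P(1)$. The gradient vanishes at $\hat\beta_{\rm T}$ w.h.p. By Assumption 2, $V$ is invertible on the range of $\Pi$. Lemma S4 therefore yields
$$\sqrt n(\hat\beta_{\rm T}-\beta_0)=\mu^{-1}V^+n^{-1/2}\sum_i\varphi(u_i)\Pi x_i+o_P(1).$$
The central limit theorem proves (a).

In (b), the estimator belongs w.h.p. to the submodel with predictors $x_{\mathcal A}$, which also satisfies Assumption 2. For $j\in\mathcal A$, minimality gives
$$|\partial_jL_n(\hat\beta^{(K_n)})|\le n\lambda_n\bar w=o(\sqrt n).$$
By Proposition 1, Lemma S4 applies in the submodel. It gives the same expansion for $\hat\beta^{(K_n)}_{\mathcal A}$ as for the τ-estimator of that submodel. ∎

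## S.V. Designs with Nested Leverage Points

### A. Construction

Let $Z=(Z_1,\dots,Z_K)$ be a nonnegative random vector with at most one nonzero entry and with $\mathbb P(Z=0)>0$. Let $g\sim\mathcal N(0,I_{q+1})$ be independent of $Z$, and let $b_1,\dots,b_K\in\mathbb R^q$ be linearly independent. Set
$$\beta_0=(1,0,\dots,0),\qquad x=g\,\mathbf 1\{Z=0\}+\Big(0,\sum_kZ_kb_k\Big).\tag{S12}$$
Assumption 2 holds. Write $\theta_k(\beta)=b_k^T\beta_{\mathcal A^c}$ and $\mathbf Z_k=(Z_{ik})_{i\le n}$. We identify vectors in $\mathbb R^q$ with vectors supported on $\mathcal A^c$.

We call deterministic sequences $H_0=\sqrt n,H_1,\dots,H_K$ *scales* for $Z$ along a subsequence of $n$ if the following hold along it for $1\le k\le K$:

- (i) $H_{k-1}/H_k\to0$;
- (ii) $\|\mathbf Z_k\|=O_P(H_k)$, and $S_{n,k}:=H_k^{-1}\sum_i\varphi(u_i)Z_{ik}$ converges in law to a variable without atoms;
- (iii) $\lim_{t\to\infty}\liminf_n n\,\mathbb E\min(1,t^2Z_k^2/H_k^2)=\infty$.

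On a row with $Z_{ik}\ne0$, we have $x_i^T\Delta=Z_{ik}\theta_k$. In particular, $D(\Delta)\ge\mathbb E\min(1,Z_k^2\theta_k^2)$, so (iii) gives
$$\sup_{B_n}H_k|\theta_k|=O(1).\tag{S13}$$
Likewise, (ii) and (S8) give, uniformly on $B_n$,
$$\big|H_k^{-1}\Phi(\beta;\mathbf Z_k)-S_{n,k}\big|\le o_P(1)+O_P(1)\,H_k|\theta_k(\beta)|.\tag{S14}$$

### B. Survival of an irrelevant predictor

**Lemma S5.** *Let $q=K+1$, and suppose that all square submatrices of the matrix with rows $b_k^T$ are invertible. (The Cauchy matrix $b_{kj}=1/(k+j)$ is an example.) Let $\lambda_n=O(n^{-1/2})$. Suppose that $Z$ has scales with*
$$n\lambda_nH_{k-1}^\gamma/H_k\to0,\qquad1\le k\le K.\tag{S15}$$
*Then $\liminf\mathbb P(\hat\beta^{(K)}_{\mathcal A^c}\neq0)>0$ along the subsequence. The limit is one if $\sqrt n\,\underline\lambda_n\to0$.*

*Proof.* Put
$$E_k(\epsilon)=\{H_k\|\hat\beta^{(k)}_{\mathcal A^c}\|_\infty>\epsilon\},\qquad \pi_k=\lim_{\epsilon\downarrow0}\liminf_n\mathbb P(E_k(\epsilon)).$$
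We bound $\pi_0$ from below and then show that $\pi_k\ge\pi_{k-1}$. By Proposition 1, the bounds on $B_n$ apply to every iterate.

*Step 1: the pilot.* Choose a unit vector $v\in\mathbb R^q$ orthogonal to all $b_k$. Then $x^Tv=g^Tv\,\mathbf 1\{Z=0\}$, so $\Pi v=v$ and $Vv=\mathbb P(Z=0)v$. Minimality gives $|v^T\nabla L_n(\hat\beta^{(0)})|\le n\underline\lambda_n\|v\|_1$. Let $\Lambda=\|v\|_1\limsup\sqrt n\,\underline\lambda_n$. By (S11),
$$\Big|n^{-1/2}\sum_i\varphi(u_i)x_i^Tv-\mu\,\mathbb P(Z=0)\sqrt n\,v^T\hat\beta^{(0)}\Big|\le\Lambda+o_P(1).$$
The first term converges in law to a nondegenerate normal variable $N$. Hence $\pi_0\ge\mathbb P(|N|>\Lambda)>0$, and $\pi_0=1$ if $\Lambda=0$.

*Step 2: many coordinates are large.* Fix $k\ge1$ and $\epsilon>0$, and write $\tilde\beta=\hat\beta^{(k-1)}$. Let $J$ index the $K-k+1$ entries of $\tilde\beta_{\mathcal A^c}$ that are largest in absolute value. The submatrix with rows $k,\dots,K$ and columns $J$ is invertible. Therefore
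$$\|\tilde\beta_{\mathcal A^c}\|_\infty\le C\max_{j\in\mathcal A^c\setminus J}|\tilde\beta_j|+C\sum_{l\ge k}|\theta_l(\tilde\beta)|.$$
The last sum is $o_P(1/H_{k-1})$ by (S13) and (i). On $E_{k-1}(\epsilon)$, apart from an event of vanishing probability, we thus have
$$\min_{j\in J}|\tilde\beta_j|\ge\max_{j\in\mathcal A^c\setminus J}|\tilde\beta_j|\ge c\epsilon/H_{k-1}.$$

*Step 3: their weights are too small.* The same submatrix provides a vector $v$, supported on $J$, with $b_k^Tv=1$ and $b_l^Tv=0$ for $l>k$. It is one of finitely many deterministic vectors. On the event of Step 2, minimality and (S15) give
$$|\Phi(\hat\beta^{(k)};Xv)|\le n\lambda_n\sum_{j\in J}\frac{|v_j|}{|\tilde\beta_j|^\gamma}\le Cn\lambda_n(H_{k-1}/\epsilon)^\gamma=o(H_k).$$
Now $Xv=\mathbf Z_k+a$, where
$$a_i=g_i^Tv\,\mathbf 1\{Z_i=0\}+\sum_{l<k}Z_{il}\,b_l^Tv.$$
We have $\|a\|=O_P(H_{k-1})$, so (S9) gives $\Phi(\hat\beta^{(k)};a)=o_P(H_k)$. By (S14), on $E_{k-1}(\epsilon)$,
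$$|S_{n,k}|\le o_P(1)+O_P(1)\,H_k\|\hat\beta^{(k)}_{\mathcal A^c}\|_\infty.$$
The limit of $S_{n,k}$ has no atom at zero. Consequently,
$$\lim_{\epsilon'\downarrow0}\limsup_n\mathbb P\big(E_{k-1}(\epsilon)\setminus E_k(\epsilon')\big)=0.$$
This proves $\pi_k\ge\pi_{k-1}$, and hence $\pi_K\ge\pi_0$. ∎

### C. Prescribing the scales

Put $h_0=0$ and $h_k=(1+\gamma)h_{k-1}+1$.

**Lemma S6.** *Let $\sqrt n=Q_0\le Q_1\le\dots\le Q_K$ be sequences with $\liminf Q_Kn^{-1/\alpha}=0$. Then there is a vector $Z$ with $\mathbb E\|Z\|^\alpha<\infty$ that has scales $H_k=N^{h_k}Q_k$ along a subsequence, where $N\to\infty$.*

*Proof.* Set $n_0=1$. For $m=1,2,\dots$, define
$$N_m=2^m\Big(1+\max_{m'<m}H_{K,m'}\Big),\qquad H_{k,m}=N_m^{h_k}Q_k(n_m),$$
where the empty maximum is zero. Here $n_m>n_{m-1}$ is chosen after $N_m$, so that
$$\frac{N_mH_{K,m}^\alpha}{n_m}\le\frac{2^{-m}}{2Kn_{m-1}}.\tag{S16}$$
The hypothesis on $Q_K$ makes this possible.

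Take disjoint events, indexed by $(k,m)$, with probabilities $N_m/n_m$. On the event $(k,m)$, set $Z_k=H_{k,m}/\sqrt{N_m}$ and call $m$ the level. All other values are zero. By (S16), these events have total probability at most $1/2$, and $\mathbb E\|Z\|^\alpha<\infty$.

Consider the sample size $n=n_m$ and an index $k\ge1$.

- By (S16), a level above $m$ occurs in the sample with probability at most $2^{-m}$.
- Values at levels below $m$ are at most $2^{-m}N_m$. They contribute at most $4^{-m}N_m^2n\le4^{-m}H_{k,m}^2$ to $\|\mathbf Z_k\|^2$. Their contribution to $S_{n,k}$ thus has conditional variance at most $C4^{-m}$.
- The number of rows of type $(k,m)$ is binomial with mean $N_m$, and so equals $N_m(1+o_P(1))$.

Hence $\|\mathbf Z_k\|/H_{k,m}\to1$ in probability. The central limit theorem, applied conditionally on $X$, gives $S_{n,k}\to\mathcal N(0,\mathbb E\varphi^2(u))$. This proves (ii).

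Property (iii) follows from $n\,\mathbb E\min(1,t^2Z_k^2/H_{k,m}^2)\ge\min(N_m,t^2)$. Property (i) follows from $h_k\ge h_{k-1}+1$. ∎

## S.VI. Proof of Theorem 2

*Sufficiency.* If $\mathbb E|x_j|^\alpha<\infty$, then $\max_i|x_{ij}|=o_P(n^{1/\alpha})$. Since $\alpha<2$,
$$\|X_j\|^2\le\max_i|x_{ij}|^{2-\alpha}\sum_i|x_{ij}|^\alpha=o_P(n^{2/\alpha}).$$
By Proposition 1 and (S9), $\partial_jL_n(\hat\beta^{(K)})=o_P(n^{1/\alpha})$.

Suppose that $j\notin\mathcal A$ and $\hat\beta_j^{(K)}\ne0$. Stationarity gives $|\partial_jL_n(\hat\beta^{(K)})|=n\lambda_n|\hat\beta_j^{(K-1)}|^{-\gamma}$, that is,
$$R_K=\big(R_{K-1}|\hat\beta_j^{(K-1)}|\big)^\gamma\,|\partial_jL_n(\hat\beta^{(K)})|.$$
The right side is $o_P(n^{1/\alpha})$ by Proposition 1. Under (3), this equality has vanishing probability. The relevant predictors are retained by Proposition 1.

*Necessity.* Suppose that (3) fails, and put $Q_k=\max(R_k,\sqrt n)$. For each $n$, the sequence $R_k$ is monotone in $k$, because it is generated by an increasing map. So either $Q_k=R_k$ for all $k$, or $Q_k=\sqrt n\ge R_1$ for all $k$. In both cases
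$$Q_k\ge\max\{Q_{k-1},\,n\lambda_nQ_{k-1}^\gamma\}.$$
Also $\liminf Q_Kn^{-1/\alpha}=0$, because $\alpha<2$. Lemma S6 supplies scales with
$$n\lambda_nH_{k-1}^\gamma/H_k\le N^{\gamma h_{k-1}-h_k}\le1/N\to0.$$
By Lemma S5, the corresponding design (S12) violates selection consistency. It has a finite $\alpha$-th moment. ∎

## S.VII. Proof of Theorem 3

We first show that the oracle property forces $\sqrt n\lambda_n\to0$, for any sequence $K_n\ge1$. Take $p=1$, $\beta_0=1$ and $x\sim\mathcal N(0,1)$.

Comparing objectives with $\hat\beta_{\rm T}$ shows that every penalized iterate is at most $|\hat\beta_{\rm T}|$ in absolute value. Thus, w.h.p., all iterates are at most $2$ in absolute value, and all weights are at least $2^{-\gamma}$.

If $\hat\beta^{(K_n)}$ has the oracle property, it is root-$n$ consistent and w.h.p. positive. Since $D(\Delta)\le\Delta^2$, Lemma S4 applies. Stationarity gives
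$$\mu\sqrt n(\hat\beta^{(K_n)}-1)\le n^{-1/2}\sum_i\varphi(u_i)x_i-2^{-\gamma}\sqrt n\lambda_n+o_P(1).$$
The left side and the first term on the right have the same normal limit. Hence $\sqrt n\lambda_n\to0$.

The characterization now follows from Theorems 1(b) and 2. If $\sqrt n\lambda_n\to0$, then (2) gives $R_K=o(n^{1/\alpha_K})$, so (3) fails for $\alpha\le\alpha_K$. For $\alpha>\alpha_K$, the choice $\lambda_n=1/(\sqrt n\log n)$ satisfies both conditions. ∎

## S.VIII. Proof of Theorem 4

Define $e_0=1/2$ and $e_k=1/2+\gamma e_{k-1}+\omega$, where $\omega>0$. These numbers increase strictly. At $\omega=0$ we would have $e_K=1/\alpha_K$, so we can choose $\omega$ with $e_K<1/\alpha$.

Use (S12) with the vectors $b_k$ of Lemma S5. Let the $Z_k$ be nonzero on disjoint events of probability $\varepsilon/K$, with
$$\mathbb P(Z_k\ge t)=(\varepsilon/K)\,t^{-1/e_k},\qquad t\ge1.$$
Then $\mathbb E\|x\|^\alpha<\infty$. We check that $H_k=n^{e_k}$ are scales along the full sequence.

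Property (i) is immediate. Since $\varphi$ is bounded, $\varphi(u)Z_k$ is symmetric with tails asymptotic to a positive multiple of $t^{-1/e_k}$, where $1/e_k\in(0,2)$. By the stable limit theorem [15, Ch. XVII], $S_{n,k}$ converges to a nondegenerate symmetric stable law. The variable $Z_k^2$ has a Pareto tail of index $1/(2e_k)<1$, so the same theorem gives $\|\mathbf Z_k\|^2=O_P(n^{2e_k})$. This proves (ii). For large $n$, we have $n\mathbb P(Z_k\ge H_k/t)=(\varepsilon/K)t^{1/e_k}$, which proves (iii).

Finally, $n\lambda_nH_{k-1}^\gamma/H_k=O(n^{-\omega})$. Lemma S5 completes the proof. ∎

## S.IX. Proof of Theorem 5

### A. Proof of part (a)

We assign a pattern to each iterate, from a set whose size is bounded in probability. We then show that a pattern with a false selection cannot occur twice.

*Step 1: patterns.* By Proposition 1, we can choose $M$ so that, with probability arbitrarily close to one for large $n$, all iterates lie in $\beta_0+B_n$. We work on this event and discard further events of vanishing probability.

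Since $\gamma\ge1$ and $n\lambda_n\to\infty$, (S7) shows that
$$1\ge|\hat\beta_j^{(0)}|\ge|\hat\beta_j^{(1)}|\ge\cdots\qquad(j\notin\mathcal A).\tag{S17}$$
Take $z$ from Lemma S1 with $r=M/\sqrt n$, and let $\mathcal E=\{i:\|z_i\|>1\}$. This set depends only on $X$, and $\mathbb E|\mathcal E|\le pM^2$. Put $\bar c=2s_0\max(c_0,c_1)$, so that $\varphi_{\eta_n}(t)=0$ for $|t|\ge\bar c$.

The *pattern* of step $k$ consists of the sign vector of $\hat\beta^{(k)}_{\mathcal A^c}$ and the set
$$\{i\in\mathcal E:|r_i(\hat\beta^{(k)})|<\bar c\}.$$
There are at most $3^p2^{|\mathcal E|}$ patterns. Suppose that steps $k<k'$ have the same pattern and that its sign vector is nonzero. Put $v=\hat\beta^{(k)}-\beta_0$.

*Step 2: the penalty has a large derivative along $v$.* The support of $v$ is contained in that of $\hat\beta^{(k')}$. Stationarity at step $k'$ gives
$$\Phi(\hat\beta^{(k')};Xv)=n\lambda_n\sum_{j:\,\hat\beta_j^{(k')}\ne0}\frac{\operatorname{sgn}(\hat\beta_j^{(k')})\,v_j}{|\hat\beta_j^{(k'-1)}|^\gamma}.$$
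Each term with $j\notin\mathcal A$ equals $|\hat\beta_j^{(k)}|/|\hat\beta_j^{(k'-1)}|^\gamma$, which is at least one by (S17). There is at least one such term. The terms with $j\in\mathcal A$ sum to at least $-\bar w\|v\|_1\ge-1/2$. Hence
$$\Phi(\hat\beta^{(k')};Xv)\ge n\lambda_n/2.\tag{S18}$$

*Step 3: the loss does not.* Write $x_i^Tv=z_i^Tt$ with $t\in[-1,1]^p$. The contribution of the rows outside $\mathcal E$ is at most
$$\sum_{l=1}^p\sup_{B_n}|\Phi(\beta;a^l)|,\qquad a_i^l=z_{il}\mathbf 1\{i\notin\mathcal E\}.$$
This is $O_P(1)$ by (S9) and (S1).

A row $i\in\mathcal E$ contributes only if $|r_i(\hat\beta^{(k')})|<\bar c$. Because the patterns agree, this implies $|r_i(\hat\beta^{(k)})|<\bar c$, and so $|x_i^Tv|\le|u_i|+\bar c$. These rows contribute at most
$$C\sum_{i\in\mathcal E}(|u_i|+\bar c).$$
This is $O_P(1)$, because $|\mathcal E|=O_P(1)$ and $\mathcal E$ is independent of the errors.

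Neither bound depends on $k$ or $k'$. As $n\lambda_n\to\infty$, w.h.p. no pair of steps satisfies (S18).

*Step 4: conclusion.* At most $3^p2^{|\mathcal E|}=O_P(1)$ iterates select an irrelevant predictor. Zeros persist, and w.h.p. no relevant predictor is ever lost. Thus the support equals $\mathcal A$ from an index of order $O_P(1)$ onward. Theorem 1(b) gives the oracle property. ∎

### B. Proof of part (b)

For $\gamma<1$, the thresholds $\alpha_K$ decrease to $2(1-\gamma)$. If $\alpha>2(1-\gamma)$, choose $K$ with $\alpha>\alpha_K$ and take $\lambda_n=1/(\sqrt n\log n)$. By Theorem 2 and Proposition 1, w.h.p. all iterates from step $K$ onward have support $\mathcal A$. Theorem 1(b) applies.

Now let $\alpha\le2(1-\gamma)$. By Section S.VII, we may assume that $\sqrt n\lambda_n\to0$. Then
$$Q_1:=\max\{\sqrt n,(n\lambda_n)^{1/(1-\gamma)}\}=o(n^{1/\alpha}).$$
Apply Lemma S6 with $K=1$, and use (S12) with $q=1$ and $b_1=1$. Along the resulting subsequence,
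$$n\underline\lambda_n=o(H_1),\qquad n\lambda_nH_1^\gamma/H_1\le(Q_1/H_1)^{1-\gamma}\to0.$$
Fix $\omega>0$. By Proposition 1, (ii) and (S14), there are $M$ and $\epsilon>0$ such that the following holds with probability at least $1-\omega$ for large $n$ in the subsequence. All iterates lie in $\beta_0+B_n$, and
$$|\partial_2L_n(\beta)|\ge\epsilon H_1\quad\text{whenever }\Delta\in B_n\text{ and }H_1|\beta_2|\le\epsilon.$$
At the pilot, $|\partial_2L_n|\le n\underline\lambda_n<\epsilon H_1$. Hence $H_1|\hat\beta_2^{(0)}|>\epsilon$. If $H_1|\hat\beta_2^{(k-1)}|>\epsilon$, then
$$|\partial_2L_n(\hat\beta^{(k)})|\le n\lambda_n(H_1/\epsilon)^\gamma<\epsilon H_1,$$
and so $H_1|\hat\beta_2^{(k)}|>\epsilon$. By induction, every iterate selects the irrelevant predictor. ∎

## S.X. The S-Ridge Pilot

When $\rho_1=\rho_0$, we have $\tau_n^2=\delta s_n^2$. Under the condition of Remark 5, Lemmas S2–S4 and (S14) therefore apply to the pilot's loss, with its own score function. The verifications of (ii) hold for that score function as well.

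The ridge penalty satisfies $\|\beta_0\|^2-\|\beta\|^2\le C\min(1,\|\Delta\|)$. The comparison in Section S.II thus gives $nD(\hat\beta^{(0)}-\beta_0)=O_P(1)$. This is all that Proposition 1, the positive results and Section S.VII require of the pilot.

The other negative results also use the slope of the pilot's penalty in irrelevant directions. For the ridge penalty this slope is at most $Cn\underline\lambda_n\|\hat\beta^{(0)}_{\mathcal A^c}\|=O_P(1)$. Step 1 of Lemma S5 therefore holds with $\Lambda=0$, and the induction in Section S.IX-B starts as before. ∎
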